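\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathbb{F}}
\def\G{\mathbb{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The Rate of Convergence in the Central Limit Theorem for Wasserstein type costs on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berthet, Fort and Klein proved that the empirical Wasserstein cost between two smooth real distributions with separated tails is asymptotically normal, even for dependent samples. We study the rate of this convergence, for every continuous submodular cost and with no regularity assumption on the distributions. The Kolmogorov distance to the Gaussian limit is bounded in terms of the usual Lyapunov ratio and one explicit integral, which measures the cost of exchanging neighbouring quantiles. The upper bound holds for every joint law, and a lower bound holds when the samples are not too close to comonotone. The exact order is often slower than $n^{-1/2}$. It is $n^{-1/2}\log\log n$ for the quadratic cost between two distinct Gaussian laws, and $n^{p/\alpha-1/2}$ for the cost $|x-y|^p$ between Pareto type laws of index $\alpha>2p$ and different scales. We also obtain a necessary and sufficient condition for the central limit theorem itself.\\
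\emph{Keywords:} Berry--Esseen bounds, Wasserstein costs, Submodular costs, Dependent samples, Order statistics.\\
\emph{MSC Classification:} 60F05, 62E17, 62G20, 62G30.
\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Motivation}
Suppose that two distribution functions $F$ and $G$ on $\R$ are observed through $n$ independent pairs. A transport cost between them is estimated by sorting both samples and averaging the costs of the matched values. Berthet, Fort and Klein \cite{BFK} proved a central limit theorem (CLT) for this estimator, centred at the true cost, whatever the dependence within a pair. They require twice differentiable distribution functions with regular and separated tails, a smooth cost with regularly varying logarithm, and a differential inequality between the tails and the cost. Berthet and Fort \cite{BF} removed the separation and admitted $W_1$ and asymmetric costs, in the same smooth framework.

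For the costs $|x-y|^p$, $p>1$, and independent samples, del Barrio, Gordaliza and Loubes \cite{DGL} obtained a CLT around the expectation of the estimator, assuming moments of order $2p$ and continuous quantile functions. Strictly convex costs in any dimension are treated in \cite{DGSL}. To centre at the true cost one must control the bias. Sufficient conditions are given in \cite{DGL}, where sharper ones are asked for, and in \cite[Theorem 2.2]{Survey}. Limits around the true cost also hold under Donsker conditions on the dual class \cite{HKSM}; see \cite{Kono} for other transport functionals.

These limit theorems do not say how accurate the Gaussian approximation is, and we are not aware of an earlier Berry--Esseen bound in the setting of \cite{BFK}. We introduce a deterministic sequence $\kappa_n$, written directly in terms of the cost and the two quantile functions, which answers this question. For instance, suppose that the samples are independent and that the influence function is non-degenerate with a finite third moment. Then, for $0<a\le1/2$,
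\[
\text{the Kolmogorov error in the CLT is }O(n^{-a})\quad\Longleftrightarrow\quad\kappa_n=O(n^{-a}).
\]
The bounds lose no logarithmic factor, so they give exact orders in classical models. The theorem of \cite{BFK} is thereby improved in two ways: its conclusion becomes a two-sided rate, and its assumptions are replaced by a necessary and sufficient condition.

\subsection{Setting}
Throughout, $c:\R^2\to\R$ is continuous and submodular:
\[
c(x,y)+c(x',y')\le c(x,y')+c(x',y),\qquad x\le x',\ y\le y'.
\]
This is property $\mathcal P$ of \cite{BFK}. It holds for $c(x,y)=\rho(x-y)$ with any convex $\rho$.

The distribution functions $F$ and $G$ may have atoms and disconnected supports. Their left-continuous inverses are $F^{-1}$ and $G^{-1}$. Let $(X_i,Y_i)$ be independent copies of a pair $(X,Y)$ whose law $\Pi$ has marginals $F$ and $G$. Enlarging the probability space if needed, we write $X_i=F^{-1}(U_i)$ and $Y_i=G^{-1}(V_i)$, where the $(U_i,V_i)$ are independent copies of a pair $(U,V)$ with uniform marginals on $(0,1)$. Put
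\[
\gamma(s,t)=c(F^{-1}(s),G^{-1}(t)).
\]
Our only other standing assumption is $\int_0^1|\gamma(t,t)|\,dt<\infty$. The Wasserstein cost and its estimator are
\[
W_c(F,G)=\int_0^1\gamma(t,t)\,dt,\qquad W_c(\F_n,\G_n)=\frac1n\sum_{i=1}^nc(X_{(i)},Y_{(i)}),
\]
where parentheses indicate order statistics. See \cite{CSS} for their interpretation as optimal transport costs. We study the law of
\[
T_n=\sqrt n\,\big(W_c(\F_n,\G_n)-W_c(F,G)\big).
\]

\subsection{Overview of the paper}
\noindent\textbf{Organization.} Section \ref{sec:not} defines $\kappa_n$ and the conditions used in some of the statements. The results are in Section \ref{sec:res}, the main one being Theorem \ref{th:main}. Section \ref{sec:concl} says what is left open. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:app} three elementary verifications.\smallskip

\noindent\textbf{About the assumptions.} The upper bound needs only a finite and positive limiting variance. The explicit lower bound also needs the samples not to be too close to comonotone. Some such restriction is unavoidable, since for $U=V$ the estimator is an average of i.i.d.\ variables. Theorem \ref{th:delta} gives a less explicit two-sided bound for every $\Pi$.\smallskip

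\noindent\textbf{Method.} We do not use quantile processes. As is usual in this field \cite{DGSL,Survey}, Kantorovich potentials split $T_n$ into an i.i.d.\ sum and a nonnegative remainder. We write the remainder as an integral of positive parts of random walks. This is a form of Hoeffding's identity for submodular functions \cite{CSS,Tchen}; for $W_1$ it amounts to the $L^1$ formula used in \cite{DGM}.

The remainder is subadditive in the sample, a property of empirical optimal values that is familiar in stochastic programming \cite{MMW}. Our main observation is that this suffices for a two-sided Berry--Esseen bound. For the upper bound, the remainder of one half of the sample is smoothed by the linear term of the other half. This takes the place of the leave-one-out terms in the concentration approach of Chen and Shao \cite{CS07}. For the lower bound, the two halves are balanced by random exchanges. The aim of characterizing rates by a single truncated functional is borrowed from Hall's work on i.i.d.\ sums \cite{Hall}.

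\section{Notation and assumptions}\label{sec:not}
\subsection{Notation}
We write $\Phi$ for the standard normal distribution function, $a\wedge b=\min(a,b)$, and $a_n\asymp b_n$ when $a_n/b_n$ is bounded away from $0$ and $\infty$ for large $n$. When densities $f,g$ exist, $h_X=f\circ F^{-1}$ and $h_Y=g\circ G^{-1}$.

\subsubsection{The exchange cost}
The extra cost of exchanging the partners of the quantiles of orders $s$ and $t$ is
\[
\Gamma(s,t)=\gamma(s,t)+\gamma(t,s)-\gamma(s,s)-\gamma(t,t)\ge0.
\]
For $0<\theta\le1/4$ and $t\in(0,1)$, define $t_\theta\in(0,1)$ by
\[
\sqrt{t_\theta}=\sqrt t+\theta\quad\text{if }t\le\tfrac12,\qquad\sqrt{1-t_\theta}=\sqrt{1-t}+\theta\quad\text{if }t>\tfrac12,
\]
and put $\omega_\theta(t)=\Gamma(t,t_\theta)$. For $\theta=n^{-1/2}$, the step $|t_\theta-t|$ has the size of the fluctuation of a uniform order statistic near $t$. For $n\ge16$ let
\begin{equation}\label{kappa}
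\kappa_n=\int_0^1\min\big\{n,\ \sqrt n\,\omega_{1/\sqrt n}(t)\big\}\,dt,\qquad\overline\kappa_n=\max_{16\le m\le n}\sqrt{\frac mn}\,\kappa_m .
\end{equation}
For $A\ge1$, let $\kappa_{n,A}$ be the integral in \eqref{kappa} restricted to $[A/n,1-A/n]$.

\subsubsection{The linear term and the remainder}
The function $\gamma$ is submodular and left-continuous. Hence there is a Borel measure $\nu$ on $(0,1)^2$, finite on compact sets, such that
\[
\nu\big([s,s')\times[t,t')\big)=\gamma(s,t')+\gamma(s',t)-\gamma(s,t)-\gamma(s',t').
\]
In particular $\Gamma(s,t)=\nu([s,t)^2)$ for $s\le t$, and $\omega_\theta(t)$ is nondecreasing in $\theta$. Split this square into two triangles by setting
\[
D(s,t)=\begin{cases}\nu\{(u,v):s\le u\le v<t\},&s\le t,\\ \nu\{(u,v):t\le v<u<s\},&s>t.\end{cases}
\]
Then $D\ge0$, $D(t,t)=0$ and $D(s,t)+D(t,s)=\Gamma(s,t)$. Put
\[
\varphi(s)=\gamma(s,\tfrac12)-D(s,\tfrac12),\qquad\psi(t)=\gamma(\tfrac12,t)-D(\tfrac12,t)-\gamma(\tfrac12,\tfrac12).
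\]
These functions are locally bounded on $(0,1)$. Lemma \ref{lem:rep} below shows that they are Kantorovich potentials:
\begin{equation}\label{dual}
\gamma(s,t)=\varphi(s)+\psi(t)+D(s,t).
\end{equation}
Let $\xi=\varphi(U)+\psi(V)-W_c(F,G)$, with copies $\xi_i$, and let $\sigma^2=\E\xi^2\in[0,\infty]$. By \eqref{dual},
\begin{equation}\label{split}
T_n=S_n+\Delta_n,\quad S_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i,\quad\Delta_n=\frac{R_n}{\sqrt n},\quad R_n=\sum_{i=1}^nD(U_{(i)},V_{(i)}).
\end{equation}
We set $\delta_n=\E(1\wedge\Delta_n)$. When $0<\sigma<\infty$, the Kolmogorov error and the truncated Lyapunov ratio are
\[
d_n=\sup_{x\in\R}|\P(T_n\le\sigma x)-\Phi(x)|,\qquad L_n=\E\Big[\frac{\xi^2}{\sigma^2}\Big(1\wedge\frac{|\xi|}{\sigma\sqrt n}\Big)\Big].
\]
One always has $L_n\to0$. Restricting the expectation to $|\xi|\ge\sigma/2$ gives the first of the inequalities
\begin{equation}\label{Ln}
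\frac3{8\sqrt n}\le L_n\le\frac{\E|\xi/\sigma|^k}{n^{(k-2)/2}},\qquad2\le k\le3.
\end{equation}

\begin{remark}
From \eqref{dual} we get, for all $s,t$,
\begin{equation}\label{incr}
\gamma(t,t)-\gamma(s,t)\le\varphi(t)-\varphi(s)\le\gamma(t,s)-\gamma(s,s),
\end{equation}
and symmetrically for $\psi$. In the smooth case this gives $\varphi'=\partial_xc(F^{-1},G^{-1})/h_X$ and $\psi'=\partial_yc(F^{-1},G^{-1})/h_Y$. Under the assumptions of \cite{BFK}, Hoeffding's covariance formula then turns $\sigma^2$ into the double integral denoted there by $\sigma^2(\Pi,c)$.
\end{remark}

\subsection{Assumptions}
The following conditions are in force only where they are named.

\subsubsection{Conditions $(\Pi)$}
They serve for the lower bounds. For some $\varepsilon>0$,
\begin{align*}
(\Pi1)&\quad\P(U\le t<V)\ge\varepsilon\,t(1-t),\qquad0<t<1;\\
(\Pi2)&\quad\P(U\le s,V>t)\wedge\P(V\le s,U>t)\ge\varepsilon\,s(1-t),\qquad0<s\le t<1.
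\end{align*}
Clearly $(\Pi2)$ implies $(\Pi1)$.

\begin{example}
Condition $(\Pi2)$ holds for independent samples, for negatively quadrant dependent pairs, and for copulas with a density bounded away from zero. Condition $(\Pi1)$ holds whenever the copula $C$ satisfies $C(t,t)<t$ on $(0,1)$ and both its tail dependence coefficients are less than $1$. This covers all Gaussian copulas with correlation less than $1$.
\end{example}

\subsubsection{Conditions $(I)$}
They are simple sufficient conditions for the CLT. Given $s\in(0,1/2)$, let
\[
Z_s(t)=\big(\gamma(t,s)+\gamma(s,t)\big)\ind_{\{t<s\}}+\big(\gamma(t,1-s)+\gamma(1-s,t)\big)\ind_{\{t>1-s\}} .
\]
The conditions are
\begin{align*}
(I1)&\quad\nu\{(u,v):u=v\}=0;\\
(I2)&\quad c\ge0\ \text{ and, for some }s,\quad\int_0^\infty\sqrt{\P(Z_s(U)>x)}\,dx<\infty.
\end{align*}
We check in Section \ref{sec:app} that $(I1)$ holds as soon as $c$ is $\mathcal C^1$ and both quantile functions are continuous, and that the conditions $(C)$, $(FG)$, $(CFG)$ of \cite{BFK} imply $(I1)$ and $(I2)$.

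\section{Statement of the results}\label{sec:res}
\subsection{A criterion for the central limit theorem}

\begin{theorem}\label{th:clt}
\begin{enumerate}
\item[(i)] For any $\Pi$, the sequence $T_n$ converges in law to a centred, possibly degenerate, Gaussian variable if and only if $\sigma<\infty$ and $\delta_n\to0$. The limit is then $\mathcal N(0,\sigma^2)$.
\item[(ii)] If $\kappa_n\to0$ then $\delta_n\to0$. Under $(\Pi2)$ the converse holds.
\end{enumerate}
In particular, for independent samples the CLT holds if and only if
\[
\varphi,\psi\in L^2(0,1)\quad\text{and}\quad\kappa_n\to0,
\]
and in that case it holds for every joint law with marginals $F$ and $G$.
\end{theorem}

The next corollary contains the CLT of \cite{BFK} for $W_c(\F_n,\G_n)$. It needs no density, no regular variation and no separation of the tails.

\begin{corollary}\label{cor:int}
Under $(I1)$ and $(I2)$, $T_n$ converges in law to $\mathcal N(0,\sigma^2)$ for every $\Pi$.
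\end{corollary}

The criterion reaches well beyond integrability conditions such as $(I2)$.

\begin{example}\label{ex:wild}
Let $F$ and $G$ be the laws $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$, and let $c(x,y)=\rho(x-y)$ with $\rho$ convex and $\mathcal C^1$. Then the CLT holds for every $\Pi$, with $\sigma^2=\rho'(\mu)^2\Var(X-Y)$, however fast $\rho$ grows. The estimator need not have a finite mean.
\end{example}

\subsection{The rate of convergence}
Replacing $c$ by $c/\sigma$ leaves $d_n$ and $L_n$ unchanged, and multiplies $\kappa_n$, $\kappa_{n,A}$ and $\delta_n$ by factors between $1$ and $1/\sigma$. So the normalization $\sigma=1$ in our main result is no restriction.

\begin{theorem}\label{th:main}
Assume $\sigma=1$.
\begin{enumerate}
\item[(i)] There is an absolute constant $K$ such that, for every $\Pi$ and all $n\ge32$,
\[
d_n\le K\,(\overline\kappa_n+L_n).
\]
\item[(ii)] There are constants $K_\varepsilon$, $A$ and $n_0$, depending only on $\varepsilon$, such that
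\[
d_n\ge\frac1{K_\varepsilon}\,\frac{k_n^2}{k_n+L_n},\qquad n\ge n_0,
\]
with $k_n=1\wedge\kappa_n$ under $(\Pi2)$, and with $k_n=1\wedge\kappa_{n,A}$ under $(\Pi1)$.
\end{enumerate}
\end{theorem}

The constants do not depend on $c$, $F$ or $G$. The two bounds match in the following sense.

\begin{corollary}\label{cor:rate}
Assume $0<\sigma<\infty$. Let $r_n\to0$ be positive, with $\sqrt n\,r_n$ eventually nondecreasing and $L_n=O(r_n)$. The last requirement is automatic if $\E|\xi|^3<\infty$.
\begin{enumerate}
\item[(i)] If $\kappa_n=O(r_n)$ then $d_n=O(r_n)$. Under $(\Pi2)$ the converse holds.
\item[(ii)] Suppose $\kappa_n\asymp r_n$. Under $(\Pi2)$ we have $d_n\asymp r_n$. The same is true under $(\Pi1)$ if $\kappa_{n,A}\asymp r_n$ for every $A\ge1$.
\end{enumerate}
\end{corollary}

Thus, under $(\Pi2)$ and $\E|\xi|^3<\infty$, the classical rate $n^{-1/2}$ holds if and only if $\sqrt n\,\kappa_n$ is bounded. For an arbitrary joint law the role of $\kappa_n$ is played by $\delta_n$.

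\begin{theorem}\label{th:delta}
Assume $\sigma=1$. There is an absolute constant $K$ such that, for every $\Pi$ and all $n\ge2$,
\[
\frac1K\,\frac{\delta_{2n}^2}{\delta_{2n}+L_n}\le d_n\le K\big(\delta_{\lfloor n/2\rfloor}+\delta_{\lceil n/2\rceil}+L_n\big).
\]
\end{theorem}

\subsection{Explicit rates for Wasserstein distances}
In this subsection $c(x,y)=|x-y|^p$. In the first result only one marginal is regular, in the sense of condition $(FG3)$ of \cite{BFK}. The other may be discrete or singular.

\begin{corollary}\label{cor:mom}
Let $p\ge2$, $r>2p$ and $\E|X|^r+\E|Y|^r<\infty$. Assume that $F^{-1}$ is locally absolutely continuous and that $t(1-t)(F^{-1})'(t)/(1+|F^{-1}(t)|)$ is essentially bounded. Then $d_n=O(n^{p/r-1/2})$ for every $\Pi$ with $\sigma>0$.
\end{corollary}

In the next two results we assume $(\Pi1)$ and $\sigma>0$. Both hold there if the samples are independent.

\begin{corollary}\label{cor:lc}
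Let $p=2$ and let $F\ne G$ have log-concave densities. Under $(\Pi1)$ and $\sigma>0$,
\[
d_n\asymp\frac1{\sqrt n}\int_{1/n}^{1-1/n}\frac{t(1-t)}{h_X(t)h_Y(t)}\,dt.
\]
\end{corollary}

This order is $n^{-1/2}$ for two uniform laws, $n^{-1/2}\log\log n$ for two Gaussian laws and $n^{-1/2}\log n$ for two exponential laws. The integral is a mixed version of the one that governs $\E W_2^2(\F_n,F)$ in the work of Bobkov and Ledoux \cite{BL}.

\begin{corollary}\label{cor:ls}
Let $p>1$, $F^{-1}=\mu_1+s_1Q$ and $G^{-1}=\mu_2+s_2Q$, where $s_1\ne s_2$ are positive and $Q$ is the quantile function of a density $f_0$ on $\R$. Assume $(\Pi1)$ and $\sigma>0$.
\begin{enumerate}
\item[(i)] If $f_0(x)$ is proportional to $\exp(-|x|^\beta)$ with $\beta>0$, then
\[
\sqrt n\,d_n\asymp\begin{cases}1,&p<\beta,\\ \log\log n,&p=\beta,\\ (\log n)^{p/\beta-1},&p>\beta.\end{cases}
\]
\item[(ii)] If $f_0(x)$ is proportional to $(1+|x|)^{-\alpha-1}$ with $\alpha>2p$, then $d_n\asymp n^{p/\alpha-1/2}$.
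\end{enumerate}
\end{corollary}

Letting $\alpha$ decrease to $r$ shows that the exponent in Corollary \ref{cor:mom} is optimal. In contrast with i.i.d.\ sums, finite moments of all orders do not guarantee the rate $n^{-1/2}$.

\section{Conclusion}\label{sec:concl}
For submodular costs on the line, the exchange cost $\kappa_n$ governs both the validity and the accuracy of the Gaussian approximation. Three questions are not settled here. When $L_n$ is of larger order than $\kappa_n$, our two bounds need not match. For joint laws that are nearly comonotone, Theorem \ref{th:delta} applies, but we have no explicit equivalent of $\delta_n$. Finally, we have not considered trimmed or studentized statistics, or samples of different sizes.

\section{Proofs}\label{sec:proofs}
We first represent the remainder and prove Theorem \ref{th:delta}. We then compare $\delta_n$ with $\kappa_n$, which gives Theorem \ref{th:main}. Theorem \ref{th:clt} and the corollaries come last. The letter $K$ denotes positive constants that may change from line to line. They are absolute before Section \ref{sec:cor}, while $K_\varepsilon$ depends on $\varepsilon$ only.

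\subsection{The remainder}
For $(u,v)\in(0,1)^2$ put $z=|u-v|$, $w=\min(u,v,1-u,1-v)$, and
\[
\zeta_i(u,v)=\begin{cases}\ind_{\{U_i\le u\}}-\ind_{\{V_i\le v\}},&u\le v,\\ \ind_{\{V_i\le v\}}-\ind_{\{U_i\le u\}},&u>v,\end{cases}\qquad M_n(u,v)=\sum_{i=1}^n\zeta_i(u,v).
\]
With $q=q(u,v)=\P(\zeta_1=1)$ we have
\begin{equation}\label{zeta}
q\le w,\qquad\P(\zeta_1=-1)=q+z,\qquad\E\zeta_1=-z,\qquad2q\le\Var\zeta_1\le1.
\end{equation}

\begin{lemma}\label{lem:rep}
Identity \eqref{dual} holds, and
\begin{equation}\label{rep}
R_n=\int(M_n)_+\,d\nu.
\end{equation}
If the sample of pairs is cut into two blocks with remainders $R^{(1)}$ and $R^{(2)}$, then $R_n\le R^{(1)}+R^{(2)}$. If $\xi$ is integrable then $\E\xi=0$.
\end{lemma}

\begin{proof}
We have $D(s,t)=\int k_{u,v}(s,t)\,d\nu(u,v)$, where $k_{u,v}(s,t)$ equals $\ind_{\{s\le u,\,t>v\}}$ if $u\le v$ and $\ind_{\{s>u,\,t\le v\}}$ if $u>v$. In both cases, for $s\le s'$ and $t\le t'$,
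\[
k_{u,v}(s,t')+k_{u,v}(s',t)-k_{u,v}(s,t)-k_{u,v}(s',t')=\ind_{\{s\le u<s',\ t\le v<t'\}}.
\]
So all rectangular increments of $\gamma-D$ vanish, which gives \eqref{dual}.

For $u\le v$, the sum $\sum_ik_{u,v}(U_{(i)},V_{(i)})$ counts the ranks $i$ such that
\[
\#\{j:V_j\le v\}<i\le\#\{j:U_j\le u\}.
\]
It therefore equals $(M_n(u,v))_+$. The case $u>v$ is symmetric. This proves \eqref{rep}, and subadditivity follows from $(a+b)_+\le a_++b_+$.

The last assertion is an instance of a result of Simons \cite{Simons}. Let $\pi_m$ be the projection of $\R$ onto $[-m,m]$. The variables $\pi_m(\varphi(U))+\pi_m(\psi(V))$ and $\pi_m(\varphi(U))+\pi_m(\psi(U))$ have the same mean. Since $|\pi_m(a)+\pi_m(b)|\le|a+b|$ and $\varphi(t)+\psi(t)=\gamma(t,t)$, dominated convergence gives $\E\xi=0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:delta}}
We use two classical estimates for sums of centred i.i.d.\ variables with unit variance. The first is the Berry--Esseen inequality with truncated moments \cite{Feller,CS01},
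\begin{equation}\label{BE}
\sup_x|\P(S_n\le x)-\Phi(x)|\le KL_n.
\end{equation}
The second is Lindeberg's replacement bound: if $N$ is standard normal and $g$ is $\mathcal C^3$ with $|g''|,|g'''|\le b$, then
\begin{equation}\label{Lind}
|\E g(S_n)-\E g(N)|\le KbL_n.
\end{equation}
Indeed, by Taylor's formula each of the $n$ replacements costs at most $b(L_n/n+\E|N|^3n^{-3/2})$, and $n^{-1/2}\le KL_n$ by \eqref{Ln}.\medskip

\noindent\textbf{Step 1: The upper bound.}
Cut the sample into blocks of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. By Lemma \ref{lem:rep}, $0\le R_n\le2\max(R^{(1)},R^{(2)})$. Hence
\[
0\le\P(S_n\le x)-\P(T_n\le x)\le\sum_{j=1}^2\P\Big(x-\frac{2R^{(j)}}{\sqrt n}<S_n\le x\Big).
\]
Condition on block $j$. The $j$th event then says that the normalized sum of the $\xi_i$ over the other block, of size $n'\ge n_j/2$, lies in a fixed interval of length $2R^{(j)}/\sqrt{n'}$. By \eqref{BE}, its conditional probability is at most
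\[
2\big(1\wedge R^{(j)}/\sqrt{n_j}\big)+KL_{n'}.
\]
Take expectations, use $L_{n'}\le\sqrt3L_n$, and apply \eqref{BE} to $S_n$. This proves the upper bound.\medskip

\noindent\textbf{Step 2: Balancing two half samples.}
Consider $2n$ observations, and mark with a prime the quantities built from the last $n$. Fix $\ell\ge3$ and put $H=n^{-1}\sum_{i\le n}(\xi_i-\xi_{n+i})^2$.

Exchange observations $i$ and $n+i$ with probability $1/2$, independently for each $i\le n$. This preserves the law of the sample and the values of $H$ and $\Delta_{2n}$. Given the sample, it turns $S_n-S_n'$ into a Rademacher sum of variance $H$. On $\{H\le\ell^2\}$ that sum lies in $[-2\ell,2\ell]$ with conditional probability at least $3/4$. Since $\Delta_{2n}\le\Delta_n+\Delta_n'$, we get
\begin{align}
\tfrac34\,\E\big[(1\wedge\Delta_{2n})\ind_{\{H\le\ell^2\}}\big]&\le\E\big[(1\wedge\Delta_{2n})\ind_{\{|S_n-S_n'|\le2\ell\}}\big]\nonumber\\
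&\le2\,\E\big[(1\wedge\Delta_n)\ind_{\{|S_n-S_n'|\le2\ell\}}\big].\label{balance}
\end{align}

Next, $H\le\frac2n\sum_{i\le2n}\xi_i^2$. The probability that some $|\xi_i|$, $i\le2n$, exceeds $\ell\sqrt n$ is at most $2L_n/\ell^2$. The truncated sum $\frac2n\sum_{i\le2n}\xi_i^2\ind_{\{|\xi_i|\le\ell\sqrt n\}}$ has mean at most $4\le\ell^2/2$. Its variance is at most $\frac8n\E[\xi^4\ind_{\{|\xi|\le\ell\sqrt n\}}]\le8\ell^2L_n$. By Chebyshev's inequality,
\begin{equation}\label{Hbig}
\P(H>\ell^2)\le34\,L_n/\ell^2.
\end{equation}

\noindent\textbf{Step 3: The lower bound.}
Let $g(x)=\ell\arctan(x/\ell)$, so that $g'(x)=1/(1+x^2/\ell^2)$. For $s\in\R$ and $x\in[s,s+1]$,
\[
\P(|S_n'-s|\le2\ell)\le\P(|S_n'-x|\le3\ell)\le37\,g'(x).
\]
The last inequality is trivial for $|x|\le6\ell$, and for $|x|>6\ell$ the probability is at most $4/x^2$. Condition on the first $n$ observations, take $s=S_n$, and integrate over $x\in[S_n,S_n+1\wedge\Delta_n]$. Since $g$ is increasing,
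\[
\E\big[(1\wedge\Delta_n)\ind_{\{|S_n-S_n'|\le2\ell\}}\big]\le37\,\E\big[g(T_n)-g(S_n)\big].
\]
We have $|\E g(T_n)-\E g(N)|\le\pi\ell d_n$, because $\int g'=\pi\ell$. Also \eqref{Lind} applies with $b=1/\ell$. Together with \eqref{balance} and \eqref{Hbig}, this yields an absolute constant $K_1$ such that
\[
\delta_{2n}\le K_1\big(\ell\,d_n+L_n/\ell\big)\qquad\text{for all }\ell\ge3.
\]
If $\delta_{2n}>0$, choose $\ell=3+2K_1L_n/\delta_{2n}$. Then $d_n\ge\delta_{2n}/(2K_1\ell)$, which is the lower bound.\qed

\subsection{Proof of Theorem \ref{th:main}}
The theorem rests on the following comparison, which needs no moment assumption.

\begin{proposition}\label{prop}
For every $\Pi$ and all $n\ge16$,
\[
\delta_n\le K(\overline\kappa_n+n^{-1/2}).
\]
There is $A\ge1$, depending only on $\varepsilon$, such that for $n\ge16A$
\[
1\wedge\kappa_{n,A}\le K_\varepsilon\delta_{2n}\ \text{ under }(\Pi1),\qquad1\wedge\kappa_n\le K_\varepsilon\delta_{2n}\ \text{ under }(\Pi2).
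\]
\end{proposition}

Insert these bounds in Theorem \ref{th:delta}. Part (i) of Theorem \ref{th:main} follows from \eqref{Ln} and the inequality $\overline\kappa_m\le\sqrt{n/m}\,\overline\kappa_n$ for $m\le n$. Part (ii) follows because $x\mapsto x^2/(x+L_n)$ is increasing, and is divided by at most $\lambda^2$ when $x$ is divided by $\lambda\ge1$. It remains to prove the proposition.\medskip

\noindent\textbf{Step 1: The upper bound.}
Since $x\mapsto1\wedge x$ is subadditive and $D\le\Gamma$,
\[
\delta_n\le\sum_{i=1}^n\E\big[1\wedge n^{-1/2}\Gamma(U_{(i)},V_{(i)})\big].
\]
Terms with $U_{(i)}=V_{(i)}$ vanish. Any other term satisfies
\[
U_{(i)}<V_{(i)},\ U_{(i)}\le\tfrac12,\qquad\text{or}\qquad U_{(i)}>V_{(i)},\ U_{(i)}>\tfrac12,
\]
or one of these conditions with $U$ and $V$ exchanged. We treat the first kind. The argument for the others is the same after exchanging $U$ and $V$, or counting from the right.

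Let $V^*$ be the value matched with $U_1$ by sorting, and let $\Theta=\sqrt{V^*}-\sqrt{U_1}$. By exchangeability, the terms of the first kind contribute
\begin{equation}\label{first}
\E\big[\min\{n,\sqrt n\,\Gamma(U_1,V^*)\}\,\ind_{\{U_1\le1/2,\ \Theta>0\}}\big].
\end{equation}
Fix $t\le1/2$ and $0<\theta\le1/4$. If $U_1=t$ and $\Theta>\theta$, then $V^*>t_\theta$, so that $\#\{j:V_j\le t_\theta\}<\#\{j:U_j\le t\}$. Hence $\sum_{j\ge2}\zeta_j(t,t_\theta)\ge0$, an event which does not involve the first pair. By \eqref{zeta}, with $z=t_\theta-t$ and $q\le t$,
\[
\inf_{\lambda\ge1}\E\lambda^{\zeta_1(t,t_\theta)}=1-\big(\sqrt{q+z}-\sqrt q\big)^2\le1-\big(\sqrt{t+z}-\sqrt t\big)^2=1-\theta^2.
\]
Markov's inequality gives, whatever the joint law,
\begin{equation}\label{chernoff}
\P(\Theta>\theta\mid U_1=t)\le e^{-(n-1)\theta^2}.
\end{equation}

Let $m_j=\lceil n/2^j\rceil$ and $\theta_j=m_j^{-1/2}$ for $0\le j\le j_0$, where $j_0$ is the last index with $m_j\ge16$. Then $2^{j-1}\le n/m_j\le2^j$ and $m_{j_0}\le30$. On $\{0<\Theta\le\theta_j\}$ we have $\Gamma(U_1,V^*)\le\omega_{\theta_j}(U_1)$, and
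\[
\int_0^{1/2}\min\{n,\sqrt n\,\omega_{\theta_j}(t)\}\,dt\le\frac n{m_j}\,\kappa_{m_j}\le2^{3j/2}\,\overline\kappa_n.
\]
Split \eqref{first} according to the position of $\Theta$ among the $\theta_j$. By \eqref{chernoff}, it is at most
\[
\overline\kappa_n+\sum_{j=1}^{j_0}e^{-2^j/8}\,2^{3j/2}\,\overline\kappa_n+ne^{-(n-1)/30}\le K(\overline\kappa_n+n^{-1/2}).
\]

\noindent\textbf{Step 2: From $\kappa_n$ to the measure $\nu$.}
Let $\theta=n^{-1/2}$. Let $I(t)$ be the interval with endpoints $t$ and $t_\theta$, closed on the left and open on the right, so that $\omega_\theta(t)=\nu(I(t)^2)$. Suppose that $t\le1/2$ and $u,v\in I(t)$. Since $t_\theta\le11/12$, we have
\[
w\ge t/6,\qquad z\le2\theta\sqrt t+\theta^2,\qquad\sqrt u-\theta<\sqrt t\le\sqrt u.
\]
For fixed $(u,v)$, the set of such $t$ therefore has Lebesgue measure at most $2\theta\sqrt{6w}\le5\theta\sqrt w$. Moreover $z\le2\theta$ always, and $z\le3\theta\sqrt t\le8\theta\sqrt w$ if $t\ge1/n$. The same holds for $t>1/2$, by reflection. Fubini's theorem gives
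\begin{equation}\label{strip}
\kappa_n\le10\int_{\{z\le2/\sqrt n\}}\sqrt w\,d\nu
\end{equation}
and
\begin{equation}\label{J}
\kappa_{n,A}\le10J,\quad J=\int_{\mathcal S}\sqrt w\,d\nu,\quad\mathcal S=\big\{nw\ge A/6,\ z\le8\sqrt{w/n}\big\}.
\end{equation}
The set $\mathcal S$ is compact, so $J<\infty$.\medskip

\noindent\textbf{Step 3: Lower bound from the non-extreme quantiles.}
Assume $(\Pi1)$. Since $\P(U\le t<V)=\P(V\le t<U)$, applying $(\Pi1)$ at $t=u\wedge v$ gives $q\ge\varepsilon w/2-z$. On $\mathcal S$ we have $z/w\le8\sqrt{6/A}$, which is at most $\varepsilon/4$ for $A$ large. Then, by \eqref{zeta}, at every point of $\mathcal S$,
\[
\Var M_{2n}\ge\varepsilon nw\ge\varepsilon A/6,\qquad\E M_{2n}\ge-16\sqrt{nw}.
\]
The Berry--Esseen inequality for the bounded variables $\zeta_i$ yields
\[
\P\big(M_{2n}\ge\sqrt{nw}\big)\ge1-\Phi(17/\sqrt\varepsilon)-K/\sqrt{\varepsilon A}.
\]
Fix $A=A(\varepsilon)$ so large that this is also at least $p_0=\frac12(1-\Phi(17/\sqrt\varepsilon))$. Put
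\[
\Xi=\int_{\mathcal S}\sqrt w\,\ind_{\{M_{2n}\ge\sqrt{nw}\}}\,d\nu.
\]
Then $0\le\Xi\le J$, $\E\Xi\ge p_0J$, and $\Delta_{2n}\ge\Xi/\sqrt2$ by \eqref{rep}. If $J>0$, concavity gives $1\wedge\Xi\ge(1\wedge J)\,\Xi/J$. Hence $\delta_{2n}\ge p_0(1\wedge J)/\sqrt2$. In view of \eqref{J}, this is the bound under $(\Pi1)$.\medskip

\noindent\textbf{Step 4: Lower bound from the extremes.}
Assume $(\Pi2)$ and let $s=4A/n\le1/4$. For $t<A/n$ we have $t_\theta\le s$, so
\begin{equation}\label{corner}
\omega_\theta(t)\le D(t,s)+D(s,t).
\end{equation}
In a sample of size $2n$, let $E_k$ be the event that $U_k\le s<V_k$ and that $U_i\wedge V_i>s$ for all $i\ne k$. These events are disjoint. On $E_k$ we have $U_{(1)}=U_k$ and $V_{(1)}>s$, so $R_{2n}\ge D(U_k,s)$. With $\phi(t)=1\wedge(D(t,s)/\sqrt{2n})$, it follows that
\[
\delta_{2n}\ge2n\,(1-2s)^{2n-1}\,\E\big[\phi(U)\ind_{\{U\le s<V\}}\big].
\]
Here $(1-2s)^{2n-1}\ge e^{-32A}$. The function $\phi$ is nonincreasing on $(0,s]$, and $(\Pi2)$ gives $\P(U\le t,V>s)\ge\varepsilon t/2$ for $t\le s$. Integrating over the level sets of $\phi$ shows that the expectation is at least $\frac\varepsilon2\int_0^s\phi$. Therefore
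\[
\int_0^s\min\{n,\sqrt n\,D(t,s)\}\,dt\le K_\varepsilon\delta_{2n}.
\]
Exchanging $U$ and $V$ gives the same bound for $D(s,t)$. By \eqref{corner}, the interval $(0,A/n)$ contributes at most $K_\varepsilon\delta_{2n}$ to $\kappa_n$. The same argument with the sample maxima handles $(1-A/n,1)$. Thus $\kappa_n-\kappa_{n,A}\le K_\varepsilon\delta_{2n}$, and Step 3 completes the proof.\qed

\subsection{Proof of Theorem \ref{th:clt}}
Part (ii) follows from Proposition \ref{prop}, because $\kappa_n\to0$ implies $\overline\kappa_n\to0$. Sufficiency in (i) follows from \eqref{split}, Lemma \ref{lem:rep} and the classical CLT. For independent $U$ and $V$, $\sigma<\infty$ is equivalent to $\varphi,\psi\in L^2$, so the last sentence of the theorem follows from (i) and (ii).

It remains to prove necessity in (i). Assume that $T_n$ converges in law to $\mathcal N(0,s^2)$. We use the following fact twice.

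\begin{quote}
$(*)$ If a fixed linear combination of sequences that converge in law to centred Gaussian variables is nonnegative, then it tends to $0$ in probability.
\end{quote}
Indeed, the sequences are jointly tight, and every subsequential limit of the combination is nonnegative with mean zero.\medskip

\noindent\textbf{Step 1: The diagonal.}
Use primes again for the second half of a sample of size $2n$. By \eqref{split} and \eqref{rep},
\[
T_n+T_n'-\sqrt2\,T_{2n}=\frac1{\sqrt n}\int\big[(M_n)_++(M_n')_+-(M_n+M_n')_+\big]\,d\nu.
\]
The integrand is nonnegative. By $(*)$, the part of the right-hand side coming from a compact subset $E$ of the diagonal tends to $0$ in probability. That part is bounded in $L^2$ by Minkowski's inequality, so its mean tends to $0$. On the diagonal $\zeta_1$ is centred with variance $2q$. By the CLT and dominated convergence, the same mean tends to $(2-\sqrt2)\int_E\sqrt{q/\pi}\,d\nu$. Hence $q=0$ at $\nu$-almost every point of the diagonal, and $M_n=0$ almost surely at each such point.\medskip

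\noindent\textbf{Step 2: The remainder away from the corners.}
Fix $\eta\in(0,1/4)$ and let $R_n^\eta$ be the part of \eqref{rep} coming from the corners $(0,\eta)^2\cup(1-\eta,1)^2$. By the Glivenko--Cantelli theorem, with probability tending to $1$ we have $M_n\le0$ at all points with $z\ge\eta/2$. The other points outside the corners lie in $[\eta/2,1-\eta/2]^2$, which has finite measure. For $z>0$, \eqref{zeta} gives
\[
n^{-1/2}\,\E(M_n)_+\le1\wedge\frac1{z\sqrt n}.
\]
By Step 1 and dominated convergence, $(R_n-R_n^\eta)/\sqrt n\to0$ in probability.\medskip

\noindent\textbf{Step 3: The variance is finite.}
Let $B=[\eta,1-\eta]^2$ and $p_B=\P((U,V)\in B)>0$. A pair in $B$ has $\zeta_i=0$ on both corners. So $R_n^\eta$ is a function of the pairs that fall outside $B$. Condition on these pairs and on their indices. The remaining $\xi_i$, whose number $b_n$ is binomial with parameters $n$ and $p_B$, are then i.i.d.\ and bounded. Let $\chi$ be their characteristic function and $v_B$ their variance. By Step 2,
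\[
e^{-s^2/2}=\lim_n\big|\E e^{\mathrm i(S_n+R_n^\eta/\sqrt n)}\big|\le\lim_n\E|\chi(n^{-1/2})|^{b_n}=e^{-p_Bv_B/2}.
\]
Consequently
\[
\E\big[(\xi_1-\xi_2)^2\,\ind_B(U_1,V_1)\ind_B(U_2,V_2)\big]=2p_B^2v_B\le2s^2.
\]
Letting $\eta\to0$ gives $\xi_1-\xi_2\in L^2$, hence $\sigma<\infty$. By Lemma \ref{lem:rep}, $\E\xi=0$, so $S_n$ converges in law to $\mathcal N(0,\sigma^2)$. Applying $(*)$ to $\Delta_n=T_n-S_n$ gives $\delta_n\to0$.\qed

\subsection{Proofs of the corollaries}\label{sec:cor}
From now on $\theta=n^{-1/2}$, and constants may depend on $c$, $\Pi$ and $A$. In the computations of $\kappa_n$ we treat $t\le1/2$, the other half being symmetric. We use
\begin{equation}\label{step}
2\sqrt{t/n}\le t_\theta-t\le3\sqrt{t/n}\le3t\ \text{ if }t\ge1/n,\qquad t_\theta\le4/n\ \text{ if }t\le1/n.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:int}]
Since $c\ge0$, inequality \eqref{incr} and its analogue for $\psi$ give
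\begin{equation}\label{growth}
\max\big(|\varphi(t)-\varphi(s)|,\,|\psi(t)-\psi(s)|\big)\le\gamma(s,t)+\gamma(t,s).
\end{equation}
Condition $(I2)$ implies $Z_s\in L^2$, so $\varphi,\psi\in L^2$. For $t<s$ we have $\Gamma(t,s)\le Z_s(t)$. By Fubini's theorem,
\[
\int_{(0,s)^2}\sqrt w\,d\nu=\int_0^s\frac{\Gamma(t,s)}{2\sqrt t}\,dt\le\int_0^\infty\!\!\int_{\{Z_s>x\}}\frac{dt}{2\sqrt t}\,dx\le\int_0^\infty\sqrt{\P(Z_s(U)>x)}\,dx.
\]
The upper corner is treated in the same way. So $\sqrt w$ is $\nu$-integrable on $\{z<s/2\}$. Now \eqref{strip}, $(I1)$ and dominated convergence give $\kappa_n\to0$, and Theorem \ref{th:clt} applies.
\end{proof}

\begin{proof}[Proof of the claim in Example \ref{ex:wild}]
By \eqref{incr}, $\varphi$ and $-\psi$ equal $\rho'(\mu)\Phi^{-1}$ up to additive constants. This gives $\varphi,\psi\in L^2$ and the value of $\sigma^2$. With $a=\Phi^{-1}(t_\theta)-\Phi^{-1}(t)$,
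\[
\omega_\theta(t)=\rho(\mu+a)+\rho(\mu-a)-2\rho(\mu)=o(a)\quad\text{as }a\to0.
\]
Fix $\eta\in(0,1)$. On $[\eta/n,1/2]$ we have $a\le K(\eta)\,(nt\log(1/t))^{-1/2}$. So $a\to0$ uniformly on this interval, while $\sqrt n\int_{\eta/n}^{1/2}a\,dt$ stays bounded. The interval $(0,\eta/n)$ contributes at most $\eta$ to $\kappa_n$. Hence $\limsup\kappa_n\le2\eta$ for every $\eta$, and Theorem \ref{th:clt} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Since $\sqrt n\,r_n$ is eventually nondecreasing, $\kappa_n=O(r_n)$ implies $\overline\kappa_n=O(r_n)$, and so $d_n=O(r_n)$. Conversely, if $d_n=O(r_n)$, Theorem \ref{th:main}(ii) gives $k_n^2\le Kr_n(k_n+r_n)$. Thus $k_n=O(r_n)$, and $k_n=\kappa_n$ for large $n$ because $r_n\to0$. Finally, if $k_n\asymp r_n$, the lower bound of Theorem \ref{th:main} is of order $r_n$.
\end{proof}

For the cost $|x-y|^p$, $p>1$, put $a=F^{-1}(t_\theta)-F^{-1}(t)$, $b=G^{-1}(t_\theta)-G^{-1}(t)$ and $\tau=F^{-1}(t)-G^{-1}(t)$. We show in Section \ref{sec:power} that
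\begin{equation}\label{power}
\omega_\theta(t)\asymp ab\,(|\tau|+a+b)^{p-2},
\end{equation}
with constants depending only on $p$, both sides being $0$ if $ab=0$. By \eqref{growth},
\begin{equation}\label{potp}
|\varphi|+|\psi|\le K\big(1+|F^{-1}|^p+|G^{-1}|^p\big).
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:mom}]
The number $k=3-2p/r$ lies in $(2,3)$ and is less than $r/p$. By \eqref{potp} and \eqref{Ln}, $L_n=O(n^{p/r-1/2})$.

On $(0,11/12]$ we have $|F^{-1}(t)|+|G^{-1}(t)|\le Kt^{-1/r}$. By \eqref{power}, $\omega_\theta(t)\le Kt^{-p/r}$, so $(0,1/n)$ contributes $O(n^{p/r-1/2})$ to $\kappa_n$.

Now let $x=2^j/n\le1/2$ with $j\ge0$, and $E=[x,2x]\cap(0,1/2]$. For $t\in E$, the assumption on $F$ and \eqref{step} give $a\le K(nx)^{-1/2}x^{-1/r}$. Hence
\[
\sqrt n\,\omega_\theta(t)\le Kx^{-1/2-(p-1)/r}\,b.
\]
A given point belongs to $[t,t_\theta)$ for a set of $t\in E$ of measure at most $K\sqrt{x/n}$. Integrating against $dG^{-1}$ gives
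\[
\int_Eb\,dt\le K\sqrt{x/n}\,\big(G^{-1}(\tfrac{11}{12})-G^{-1}(x)\big)\le K\sqrt{x/n}\,x^{-1/r}.
\]
So $E$ contributes at most $Kn^{-1/2}x^{-p/r}$. Summing over $j$ gives $\kappa_n=O(n^{p/r-1/2})$, and Corollary \ref{cor:rate}(i) applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lc}]
Here $\omega_\theta=2ab$, and $\xi$ has all moments by \eqref{potp}. For a log-concave law the function $h=h_X$ or $h_Y$ is positive and concave \cite{BL}. Therefore $t/h(t)$ is nondecreasing, and
\[
h(t)/12\le h(s)\le(s/t)\,h(t),\qquad t\le s\le11/12.
\]
Let $m(t)=t^2/(h_X(t)h_Y(t))$, which is nondecreasing and bounded on $(0,1/2]$. By \eqref{step},
\[
\sqrt n\,\omega_\theta(t)\asymp n^{-1/2}\,m(t)/t,\qquad1/n\le t\le1/2.
\]
This is $O(\sqrt n)$, so the truncation in \eqref{kappa} is inactive there for large $n$. For $t<1/n$, monotonicity of $t/h(t)$ gives $\omega_\theta(t)\le2m(4/n)\log^2(4/(nt))$.

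Let $A\ge4$. It follows that $(0,A/n)$ contributes at most $Kn^{-1/2}m(A/n)$ to $\kappa_n$. As $m$ is nondecreasing, this is at most a constant times the contribution of $[A/n,2A/n]$. Thus $\kappa_n\asymp\kappa_{n,A}\asymp r_n$, where $r_n$ is the expression in the statement. This extends to $1\le A<4$ by monotonicity in $A$. Since $\sqrt n\,r_n$ is nondecreasing and $O(\log n)$, Corollary \ref{cor:rate}(ii) applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ls}]
Let $r_n$ be the claimed order of $d_n$. By \eqref{potp} and \eqref{Ln}, $L_n=O(r_n)$: take $k=3$ in case (i) and $k=3-2p/\alpha<\alpha/p$ in case (ii).

Both $a$ and $b$ are constant multiples of $Q(t_\theta)-Q(t)$. Choose $t_*<1/2$ so small that $|\tau|\asymp|Q|$ and $|Q|\ge1$ on $(0,t_*]$. On $[t_*,1/2]$ we have $a\asymp b\asymp\theta$, and $\tau$ is $\mathcal C^1$ with non-vanishing derivative. Since $p>1$, we get $\int_{t_*}^{1/2}(|\tau|+\theta)^{p-2}dt\asymp1$. By \eqref{power}, this interval contributes a term of order $n^{-1/2}$ to $\kappa_n$.

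For $t\le t_*$ and $n$ large, $Q(t)\le Q(t_\theta)\le0$. So \eqref{power} becomes
\begin{equation}\label{ls}
\omega_\theta(t)\asymp\big(Q(t_\theta)-Q(t)\big)^2\,|Q(t)|^{p-2}.
\end{equation}
In case (i), $|Q(t)|\asymp\log^{1/\beta}(1/t)$ and $Q'(t)\asymp t^{-1}\log^{1/\beta-1}(1/t)$ as $t\to0$. In case (ii), $|Q(t)|\asymp t^{-1/\alpha}$ and $Q'(t)\asymp t^{-1-1/\alpha}$. By \eqref{step}, on $[1/n,t_*]$,
\[
\sqrt n\,\omega_\theta(t)\asymp\frac{\log^{p/\beta-2}(1/t)}{t\sqrt n}\ \text{ in case (i)},\qquad\sqrt n\,\omega_\theta(t)\asymp\frac{t^{-1-p/\alpha}}{\sqrt n}\ \text{ in case (ii)}.
\]
Both expressions are uniformly $o(n)$. Integrating gives $\kappa_{n,A}\asymp r_n$ for every $A\ge1$.

Finally let $t=e^{-y}/n$ with $y>0$. By \eqref{ls}, $\omega_\theta(t)\le K(1+y)^K(\log n)^{p/\beta-2}$ in case (i), and $\omega_\theta(t)\le Kt^{-p/\alpha}$ in case (ii). In both cases $(0,1/n)$ contributes $O(r_n)$. Hence $\kappa_n\asymp r_n$, and Corollary \ref{cor:rate}(ii) applies.
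\end{proof}

\section{Appendix}\label{sec:app}
\subsection{Proof of an auxiliary estimate}\label{sec:power}
We prove \eqref{power}. For $c(x,y)=|x-y|^p$ with $p>1$,
\[
\omega_\theta(t)=p(p-1)\int_0^b\!\!\int_0^a|\tau+x-y|^{p-2}\,dx\,dy.
\]
By symmetry we may assume $a\ge b>0$. We have $\int_0^a|s+x|^{p-2}dx\asymp a(|s|+a)^{p-2}$ uniformly in $s\in\R$. Indeed, scaling reduces this to $a=1$, where the ratio of the two sides is continuous, positive, and tends to $1$ as $|s|\to\infty$. Take $s=\tau-y$. Since $0\le y\le b\le a$, we have $|\tau-y|+a\asymp|\tau|+a+b$, and \eqref{power} follows.

\subsection{Complements on the assumptions}
\subsubsection{A sufficient condition for $(I1)$}
Assume that $F^{-1}$ and $G^{-1}$ are continuous, and that $c$ is $\mathcal C^1$ near $(F^{-1}(t),G^{-1}(t))$ for all but countably many $t$. We show that $(I1)$ holds.

The non-exceptional values of $t$ form an open set. On a compact subinterval of it, for $t<t'$ close enough,
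\[
\Gamma(t,t')=\int_{F^{-1}(t)}^{F^{-1}(t')}\big[\partial_xc(x,G^{-1}(t))-\partial_xc(x,G^{-1}(t'))\big]\,dx,
\]
and the integrand tends uniformly to $0$ as $t'-t\to0$. So the sums $\sum_j\Gamma(t_j,t_{j+1})$ over partitions of the subinterval tend to $0$ with the mesh. These sums dominate the $\nu$-measure of the corresponding piece of the diagonal. Since $\gamma$ is continuous, $\nu$ has no atoms, so the exceptional points carry no mass either.

\subsubsection{The assumptions of \cite{BFK} imply $(I1)$ and $(I2)$}
In \cite{BFK} both laws have positive densities on $\R$, so the quantile functions are continuous and strictly increasing. For some large $m$, the cost is nonnegative and is $\mathcal C^1$ on $\{|x|\le m\}\cup\{|y|\le m\}$. On $(m,\infty)^2$ it equals $\rho(|x-y|)$, with $\rho$ nondecreasing and smooth on $(\tau_1,\infty)$. If $F$ has the heavier right tail, then $F^{-1}-G^{-1}\ge\tau_0>\tau_1$ when both quantiles exceed $m$. Symmetric assumptions are made on the left.

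Hence $c$ is $\mathcal C^1$ near every point of the curve $(F^{-1},G^{-1})$, except possibly the two points where it enters the quadrants $(m,\infty)^2$ and $(-\infty,-m)^2$. This gives $(I1)$.

For $s$ small and $t>1-s$ we have $Z_s(t)\le2\rho(F^{-1}(t))$. It is shown in \cite[Section 2.2]{BFK} that $(CFG)$ implies $\int^\infty\sqrt{\P(X>m,\ \rho(X)>x)}\,dx<\infty$. With the same argument for the left tail, this gives $(I2)$.

\begin{thebibliography}{99}
\bibitem{BF} P. Berthet and J.-C. Fort. Weak convergence of empirical Wasserstein type distances. arXiv:1911.02389, 2019.

\bibitem{BFK} P. Berthet, J.-C. Fort and T. Klein. A Central Limit Theorem for Wasserstein type distances between two different laws. arXiv:1710.09763, 2017 (the version referred to here). Revised version in \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56:954--982, 2020.

\bibitem{BL} S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261(1259), 2019.

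\bibitem{CSS} S. Cambanis, G. Simons and W. Stout. Inequalities for $Ek(X,Y)$ when the marginals are fixed. \emph{Z. Wahrsch. Verw. Gebiete} 36:285--294, 1976.

\bibitem{CS01} L. H. Y. Chen and Q.-M. Shao. A non-uniform Berry--Esseen bound via Stein's method. \emph{Probab. Theory Related Fields} 120:236--254, 2001.

\bibitem{CS07} L. H. Y. Chen and Q.-M. Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13:581--599, 2007.

\bibitem{DGM} E. del Barrio, E. Gin\'e and C. Matr\'an. Central limit theorems for the Wasserstein distance between the empirical and the true distributions. \emph{Ann. Probab.} 27:1009--1071, 1999.

\bibitem{DGSL} E. del Barrio, A. Gonz\'alez-Sanz and J.-M. Loubes. Central limit theorems for general transportation costs. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 60:847--873, 2024.

\bibitem{Survey} E. del Barrio, A. Gonz\'alez-Sanz, J.-M. Loubes and D. Rodr\'iguez-V\'itores. Distributional limit theory for optimal transport. arXiv:2505.19104, 2025.

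\bibitem{DGL} E. del Barrio, P. Gordaliza and J.-M. Loubes. A central limit theorem for $L_p$ transportation cost on the real line with application to fairness assessment in machine learning. \emph{Inf. Inference} 8:817--849, 2019. arXiv:1807.06796.

\bibitem{Feller} W. Feller. On the Berry--Esseen theorem. \emph{Z. Wahrsch. Verw. Gebiete} 10:261--268, 1968.

\bibitem{Hall} P. Hall. \emph{Rates of Convergence in the Central Limit Theorem}. Pitman, 1982.

\bibitem{HKSM} S. Hundrieser, M. Klatt, T. Staudt and A. Munk. A unifying approach to distributional limits for empirical optimal transport. arXiv:2202.12790, 2022.

\bibitem{Kono} H. Kono. Central limit theorems for optimal transport functionals. arXiv:2610.27857, 2026.

\bibitem{MMW} W.-K. Mak, D. P. Morton and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Oper. Res. Lett.} 24:47--56, 1999.

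\bibitem{Simons} G. Simons. An unexpected expectation. \emph{Ann. Probab.} 5:157--158, 1977.

\bibitem{Tchen} A. H. Tchen. Inequalities for distributions with given marginals. \emph{Ann. Probab.} 8:814--827, 1980.
\end{thebibliography}
\end{document}
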